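# THE NUMBER OF PEERS NEEDED FOR CONTINUOUS SOLUTIONS IN DATA ENVELOPMENT ANALYSIS WITH INFINITELY MANY DECISION-MAKING UNITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the semi-infinite model of Charnes, Cooper and Wei with $m$ inputs and $s$ outputs, every unit can be evaluated with at most $m+s-1$ peers. For finitely many units, such solutions can be chosen continuously in the unit evaluated. We show that for infinitely many units continuity can require exponentially many peers. We consider compact sets of units with positive continuous data, no two proportional, and call a model stable if its optimal solution sets are lower semicontinuous. For $m+s\ge4$ we construct a stable model in which every continuous choice of optimal solutions uses at least $2^{\lfloor (m+s)/2\rfloor-1}$ peers at some unit. We also prove that $(2m+2s-2)^{m+s-2}$ peers suffice in every stable model.

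**Key Words**

Data Envelopment Analysis
Semi-infinite Programming
Continuous Selections
Carathéodory's Theorem

## 1. Introduction

Charnes, Cooper and Wei [1] extended the CCR ratio model [2] of Data Envelopment Analysis (DEA) to a compact set of decision-making units (DMUs). Their Extended Dual Theorem shows that the envelopment program attains its optimum in the generalized finite sequence space. Each DMU is thus compared with finitely many DMUs, its *peers*, and by Carathéodory's theorem $m+s-1$ peers suffice.

Peers need not be unique [3]. For sensitivity analysis, and for the statistical studies which [1] was meant to support, one would like to choose them so that similar DMUs receive similar benchmarks. With finitely many DMUs this costs nothing, since basic optimal solutions can be chosen continuously (Walkup and Wets [4]). We ask how far the Extended Dual Theorem can be strengthened in the same way.

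The closest earlier work concerns representing measures on convex sets. Kalman [5] constructed continuous barycentric coordinates on polytopes. Vesterstrøm [6], O'Brien [7] and Papadopoulou [8] studied the *stable* compact convex sets, whose barycenter map is open, so that Michael's selection theorem [9] applies. Continuous selections are also treated in [10], [11], [12], [13]; in particular, Makarov [11] showed that they can fail to exist when the set of extreme points is closed. Michael's theorem does not provide finite supports. We know of no earlier bound on the number of atoms needed for general stable sets, and of no superlinear lower bound.

Let $r(m,s)$ be the least number of peers that permits a continuous choice in every stable model, as defined in Section 2. We prove that for $m+s\ge4$,

$$2^{\lfloor (m+s)/2\rfloor-1}\ \le\ r(m,s)\ \le\ (2m+2s-2)^{m+s-2}.$$

The lower bound is the main result. It exceeds $m+s-1$ for $m+s=8$ and for all $m+s\ge10$. To obtain it we move very small faces across a large face of the frontier. Brouwer's theorem forces a continuously chosen peer to split in two, and the construction is then repeated inside the small faces.

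The two bounds differ by a logarithmic factor in the exponent, which we do not remove. The example has linear input and output functions, but its DMU set is built from countably many perturbations. We make no lower bound claim for semialgebraic models.

## 2. Model and Definitions

Let $X\subset R^k$ be the DMU set, with inputs $f(x)\in R^m$ and outputs $g(x)\in R^s$, where $m,s\ge1$. Put $N=m+s-1$. The first two assumptions are those of [1], with positivity required only on $X$.

**Assumption (A1):** $f$ and $g$ are continuous and positive on $X$.

**Assumption (A2):** $X$ is nonempty and compact.

**Assumption (B):** Distinct DMUs have nonproportional data vectors $(f(x),g(x))$.

Let $S_+$ be the set of nonnegative functions $\lambda$ on $X$ with finite support. We regard them as measures and use weak convergence: $\lambda_n\to\lambda$ if $\sum\varphi(x)\lambda_n(x)\to\sum\varphi(x)\lambda(x)$ for every continuous $\varphi$. Thus peers may move, merge, split, and enter or leave with weight zero. Write $f(\lambda)=\sum f(x)\lambda(x)$, and likewise $g(\lambda)$.

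An *activity* is a positive vector $a=(\alpha,\beta)\in R^m\times R^s$. It is evaluated by

$$(D)\quad\begin{cases} z(a)=\max z\\ \text{s.t. } f(\lambda)+s^-=\alpha,\\ \qquad g(\lambda)-s^+=z\beta,\\ \qquad \lambda\in S_+,\quad s^-,s^+\ge0.\end{cases}$$

For $a=(f(x^0),g(x^0))$ this is Program (D) of [1]. Let $\Lambda(a)$ be the set of optimal $\lambda$. The peers of $\lambda$ are the points of its support.

Let $T$ be the convex cone generated by the data vectors and the slack directions $(e_i,0)$, $(0,-e_r)$. For small $\kappa>0$, the functional $\ell(\alpha,\beta)=\sum\alpha_i-\kappa\sum\beta_r$ is positive on all these generators. Scaling them to $\ell=1$ gives a compact set $Y$, and $\operatorname{conv}Y$ is a compact $N$-dimensional base of $T$.

Hence $T$ is closed, and $z(a)=\max\{z:(\alpha,z\beta)\in T\}$ is attained and positive. The function $z$ is monotone in each coordinate and satisfies $z(t\alpha,t'\beta)=(t/t')z(\alpha,\beta)$, so it is continuous.

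**Definition 1.** A *rule* on a set of activities is a continuous map $a\mapsto\lambda^a\in\Lambda(a)$ on that set.

**Definition 2.** The model is *stable* if, for any activities $a_n\to a$ and any $\lambda\in\Lambda(a)$, there are $\lambda_n\in\Lambda(a_n)$ with $\lambda_n\to\lambda$.

Without stability there may be no rule on the set of all activities. For example, take

$$X=([-1,0]\times\{0\})\cup([0,1]\times\{-1,1\}),$$

with $f=1$ and $g(\tau,y)=(2+\tau,\,2+y,\,9-3\tau-\tau^2-y)$. For $|\tau_0|<1$, the positive output multipliers $(3+2\tau_0,1,1)$ show that the activity $(1,g(\tau_0,0))$ has zero slacks and that all its peers have $\tau=\tau_0$. Its only optimal solution is $\delta_{(\tau_0,0)}$ for $\tau_0<0$, and $\frac12(\delta_{(\tau_0,1)}+\delta_{(\tau_0,-1)})$ for $\tau_0>0$. The limits at zero differ.

## 3. Continuous Rules in Stable Models

Let $B$ be the relative boundary of $\operatorname{conv}Y$. For $b=(\alpha,\beta)\in B$, let $M(b)$ be the set of finitely supported probability measures on $Y$ with barycenter $b$, and put

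$$L(b)=\{\lambda\in S_+:f(\lambda)\le\alpha,\ g(\lambda)\ge\beta\}.$$

By (B), $Y$ consists of a homeomorphic copy of $X$ and $m+s$ isolated points. Recording $\lambda$ together with its slacks therefore gives a bijection $L(b)\to M(b)$. It is continuous in both directions, jointly with $b$.

**Lemma 1.** Assuming (A1), (A2), (B) and stability, if $b_n\to b$ in $B$, then every member of $M(b)$ is a limit of members of $M(b_n)$.

Proof: It suffices to prove this for $L$. If some $\alpha_i=0$, then $L(b)=\{0\}$, and all choices from $L(b_n)$ tend to zero.

Let $\alpha>0$. Every $\lambda\in L(b)$ exhausts some input. Otherwise, adding a small multiple of any DMU would make all the inequalities strict, and $b$ would be interior to $T$. With $\gamma=\min_{x,i,r}g_r(x)/f_i(x)$, it follows that

$$L(b)=L(\alpha,\beta^+),\qquad \beta_r^+=\max\{\beta_r,\ \gamma\min_i\alpha_i\}>0.$$

The activity $(\alpha,\beta^+)$ has value one, since a solution $\lambda$ of value $z>1$ would give $\lambda/z\in L(b)$ with no input exhausted. Thus $L(b)=\Lambda(\alpha,\beta^+)$. This activity depends continuously on $b$, so Definition 2 applies. Q.E.D.

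Let $F(b)$ be the face of $\operatorname{conv}Y$ containing $b$ in its relative interior, and let $d(b)$ be its dimension. If $d(b)>0$, let $\rho(b)$ be the distance from $b$ to the relative boundary of $F(b)$. The next lemma adapts the face properties of stable sets in [8].

**Lemma 2.** Under the assumptions of Lemma 1, let $b_n\to b$ in $B$ with $d(b_n)=j$ for all $n$. Then

(i) $d(b)\le j$;

(ii) if $d(b)=j$, then $F(b_n)\to F(b)$ in the Hausdorff metric;

(iii) if $d(b)<j$, then $\rho(b_n)\to0$.

Proof: Let $F'$ be any subsequential Hausdorff limit of $F(b_n)$. It is a convex subset of $\operatorname{conv}Y$ of dimension at most $j$. Each point of $Y\cap F(b)$ is an atom of some member of $M(b)$, and members of $M(b_n)$ are carried by $F(b_n)$. Lemma 1 therefore gives $F(b)\subset F'$, proving (i).

If $d(b)=j$, then $F'\subset\operatorname{conv}Y\cap\operatorname{aff}F(b)=F(b)$, proving (ii).

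If $\rho(b_n)$ does not tend to zero, some such $F'$ contains a $j$-dimensional ball centered at $b$. This ball lies in $F(b)$, which proves (iii). Q.E.D.

**Theorem 1.** Assuming (A1), (A2) and (B), a stable model has a rule on the set of all activities that never uses more than $(2N)^{N-1}$ peers.

Proof: We split points along chords, as in the classical proof of Minkowski's theorem. By Lemma 2, the sets $B_j=\{b\in B:d(b)\le j\}$ are closed. We construct continuous selections $\sigma_j(b)\in M(b)$ on $B_j$ with at most $(2N)^j$ atoms, starting from $\sigma_0(b)=\delta_b$.

Suppose $\sigma_{j-1}$ is given, and put $W=B_j\setminus B_{j-1}$. For $b_0\in W$, take the direction from $b_0$ to a nearest relative boundary point of $F(b_0)$. For $b\in W$ near $b_0$, project this direction onto the direction space of $F(b)$, and draw the resulting chord of $F(b)$ through $b$.

The endpoints of the chord lie in $B_{j-1}$. By Lemma 2(ii), they and $\rho(b)$ are continuous in $b$. On a neighborhood of $b_0$ in $W$, their distances $t^+,t^-$ from $b$ therefore satisfy $t^+<2\rho(b)$. The probability measure $\nu$ on the endpoints with barycenter $b$ then has

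$$\int|c-b|\,d\nu(c)=\frac{2t^+t^-}{t^++t^-}\le4\rho(b).\tag{1}$$

The set $W$ lies in a topological $(N-1)$-sphere. Hence these neighborhoods admit a subordinate locally finite partition of unity with at most $N$ functions nonzero at any point [14]. Mixing the two-point measures gives a continuous map $b\mapsto\nu_b$ on $W$. Each $\nu_b$ has barycenter $b$, has at most $2N$ atoms, all in $B_{j-1}$, and satisfies the bound in (1).

Put $\nu_b=\delta_b$ on $B_{j-1}$. By (1) and Lemma 2(iii), the extended map is continuous on $B_j$. We may thus take

$$\sigma_j(b)=\int\sigma_{j-1}(c)\,d\nu_b(c).$$

Finally $B_{N-1}=B$. For an activity $a$, scale $(\alpha,z(a)\beta)$ into $B$, apply $\sigma_{N-1}$, take the corresponding $\lambda$, and scale back. Q.E.D.

## 4. Stable Families of Convex Bodies

We now prepare the example. Consider a locally bounded family $(K_\omega)$ of nonempty compact convex sets with closed graph. A *representation* of $y\in K_\omega$ is a finitely supported probability measure on $\operatorname{ext}K_\omega$ with barycenter $y$.

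**Definition 3.** The family is *stable at* $(\omega,y)$ if, whenever $(\omega_n,y_n)\to(\omega,y)$ in the graph, each representation of $y$ is a limit of representations of $y_n$. It is *stable* if this holds at every point of the graph.

We shall use two observations.

(S1) If $y$ is extreme, all choices of representations of $y_n$ converge to $\delta_y$. Indeed, any limit is a probability measure on $K_\omega$ with barycenter $y$.

(S2) Stability is local in $\omega$. It is preserved by continuous changes of parameter, by passage to a family of faces with closed graph, and by homeomorphisms of graphs that fix $\omega$ and are affine on each set.

Call a function *semiconvex* if it is locally a convex function minus a multiple of the squared norm. We use the standard calculus of these functions [15, Chapter 10], where they are called lower-$C^2$. Their subdifferentials are nonempty, convex and locally bounded, have closed graph, and are singletons at points of differentiability. If $h$ is semiconvex and $c\ge0$ and $\Phi$ are smooth, then $c\cdot(h\circ\Phi)$ is semiconvex, with

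$$\partial\big(c\cdot(h\circ\Phi)\big)=(h\circ\Phi)\nabla c+c\,(D\Phi)^T\partial h(\Phi).\tag{2}$$

Let $U$ be a Euclidean space, possibly of dimension zero.

**Lemma 3.** Let $\psi(u,v)$ be continuous on $U\times R^p$, positively homogeneous of degree one in $v$, zero for $u$ outside a compact set, and semiconvex where $v\ne0$. Then there is a constant $K$ such that $\psi+K|v|$ is convex in $v$ and, for each $r\ge1$,

$$\psi+K|v|+Kr(|u|^2+|v|^2)$$

is convex on $U\times\{|v|\le r\}$.

Proof: Let $\theta,\theta^0$ be unit vectors, $(\xi,y)\in\partial\psi(u^0,\theta^0)$, and $\Delta=u-u^0$. Homogeneity gives $y\cdot\theta^0=\psi(u^0,\theta^0)$. There is a constant $A$, independent of these choices, such that $|\xi|\le A$ and

$$\psi(u,\theta)\ge y\cdot\theta+\xi\cdot\Delta-A(|\Delta|^2+|\theta-\theta^0|^2).$$

For nearby pairs of points this follows from semiconvexity and compactness. For the other pairs it follows from the boundedness of $\psi$ and $\partial\psi$ on $U\times S^{p-1}$.

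Since $1-\theta^0\cdot\theta=\frac12|\theta-\theta^0|^2\le|\theta-\theta^0|$, we may replace $\xi\cdot\Delta$ by $(\theta^0\cdot\theta)(\xi\cdot\Delta)$ at the cost of doubling the last term. Multiplying by $|v|\le r$ gives

$$\psi(u,v)+4A|v|\ge(y+4A\theta^0)\cdot v+(\theta^0\cdot v)(\xi\cdot\Delta)-2Ar|\Delta|^2.$$

Equality holds when $u=u^0$ and $v\in[0,r]\theta^0$. Thus the left side is the pointwise maximum of the right sides. Each right side is linear in $v$ when $u=u^0$, and becomes jointly convex on adding $4Ar(|u|^2+|v|^2)$. Take $K=4A$. Q.E.D.

**Definition 4.** A function $h:U\times R^p\to R$ is *admissible of order $p$* if

(a) $h(u,\cdot)$ is positively homogeneous of degree one, $h(u,v)\ge|v|$, and $h(u,v)-|v|/2$ is convex in $v$;

(b) $h$ is semiconvex;

(c) the projection $(\xi,y)\mapsto y$ is one-to-one on each $\partial h(u,v)$;

(d) the convex bodies $G_u$ with support functions $h(u,\cdot)$ form a stable family.

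By (a) and (b), $G_u$ varies continuously, contains the unit ball, and has a ball as a Minkowski summand. Each $y\in\partial G_u$ therefore has a unique outer unit normal $\theta(u,y)$, which is continuous in $(u,y)$.

Write $G_u(v)$ for the face exposed by $v$, with $G_u(0)=G_u$. This face is the image of $\partial h(u,v)$ under the projection in (c).

The next lemma inserts given bodies of dimension $p-1$ as faces of bodies of dimension $p$.

**Lemma 4.** Let $p\ge2$. For countably many $i$, let there be given an admissible function $h_i$ of order $p-1$ with bodies $G_u^i$, a smooth family of surjective linear maps $R_i(u):R^p\to R^{p-1}$, and a smooth compactly supported function $c_i\ge0$ on $U\times S^{p-1}$. Suppose the sets $V_i=\{c_i>0\}$ are pairwise disjoint.

Then there are an admissible $h$ of order $p$ and continuous maps $P_i(u,y)$, defined for $y\in\partial G_u$ with $(u,\theta(u,y))\in V_i$, such that

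$$P_i(u,\cdot):G_u(\theta)\longrightarrow G_u^i(R_i(u)\theta)\tag{3}$$

is an affine bijection for each $(u,\theta)\in V_i$.

Proof: Extend $c_i$ by $c_i(u,v)=c_i(u,v/|v|)$, and put

$$\psi_i(u,v)=c_i(u,v)\,h_i(u,R_i(u)v),\qquad\psi_i(u,0)=0.$$

Let $K_i$ be given by Lemma 3, enlarged to be a Lipschitz constant for $\psi_i$ on $U\times\{|v|\le2\}$. Choose $\eta_i>0$ with $\sum\eta_iK_i\le1/2$, and define

$$h=|v|+\sum\eta_i\psi_i=\Big(1-\sum\eta_iK_i\Big)|v|+\sum\eta_i(\psi_i+K_i|v|).$$

The series converge locally uniformly. Properties (a) and (b) follow from $\psi_i\ge0$ and Lemma 3.

Suppose $(u,\theta)$ lies in no $V_i$. Each $c_i$ vanishes there together with its gradient, so each $\psi_i$ has derivative zero. The Lipschitz bounds allow termwise differentiation. Hence $\partial h(u,\theta)=\{(0,\theta)\}$, and $G_u(\theta)$ is a point.

On $V_i$ only the $i$th perturbation is present, and (2) gives

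$$G_u(\theta)=\theta+\eta_i h_i(u,R_i\theta)\nabla_vc_i+\eta_ic_iR_i^T\,G_u^i(R_i\theta).$$

Since $c_i>0$ and $R_i^T$ is injective, this defines the continuous maps (3).

Moreover, a subgradient $(\xi,y)$ of $h$ on $V_i$ comes from a subgradient $(\xi',y')$ of $h_i$. Here $y$ determines $y'$, which determines $\xi'$ and hence $\xi$. This proves (c) for unit $v$, and by homogeneity for $v\ne0$. At $v=0$ all subgradients have $\xi=0$, because $h(u,0)\equiv0$.

The family of faces $G_u(\theta)$ is stable, by (3) and (S2) on the sets $V_i$ and by (S1) elsewhere. To prove (d), let $(u_n,y_n)\to(u,y)$ in the graph of $G$, and let $\nu$ represent $y$.

If $y\in\partial G_u$, write $y_n=r_n\hat y_n$ with $\hat y_n\in\partial G_{u_n}$ and $0<r_n\le1$, for large $n$. Then $r_n\to1$, $\hat y_n\to y$, and the normals converge. Stability of the faces gives representations of $\hat y_n$ tending to $\nu$. Mix them with representations of $0$, giving the latter weight $1-r_n$.

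If $y$ is interior, approximate each atom of $\nu$ by a point of $G_{u_n}$ and represent that point. By (S1), we obtain measures tending to $\nu$, with barycenters $y_n'\to y$. For large $n$ the bodies contain a fixed ball about $y$. Hence $y_n=(1-\epsilon_n)y_n'+\epsilon_ny_n''$ with $y_n''\in G_{u_n}$ and $\epsilon_n\to0$. Mix in a representation of $y_n''$ with weight $\epsilon_n$. Q.E.D.

## 5. A Model Requiring Exponentially Many Peers

From now on $U=R^q\times R$ and $u=(t,\tau)$. The variable $t$ moves the inserted faces, and $\tau$ keeps different insertions apart.

**Lemma 5.** Let $A$ be a nowhere dense subset of an open interval $J$, and let countably many labels be given. There is a countable family of disjoint bounded open intervals $I_i\subset J$, each carrying a label, such that every open interval meeting $A$ contains an $I_i$ with any prescribed label. If $E_i\subset I_i$ are nowhere dense, so is $\bigcup E_i$.

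Proof: List all pairs consisting of a label and a rational open interval meeting $A$. For each pair in turn, choose $I_i$ inside that interval and $J$, with closure disjoint from $\bar A$ and from the earlier closures. This is possible because $A$ is nowhere dense and each of its points has a neighborhood missing the earlier closures.

For the last assertion, an open interval either misses every $I_i$, or contains a subinterval of some $I_i$ that misses $E_i$. Q.E.D.

**Definition 5.** Let $h$ be admissible. A *field* on an open set $O\subset U$ is a weakly continuous map $u\mapsto\nu_u$, where $\nu_u$ is a finitely supported nonnegative measure on $\operatorname{ext}G_u$.

For a field, having at least $n$ atoms with normals in a given open set is an open condition on $u$. To see this, take disjoint small neighborhoods of $n$ such atoms and use the continuity of the normal.

**Lemma 6.** For $1\le p\le q+1$ there are an admissible function of order $p$ and a nowhere dense set $E\subset R$ with the following property. If a field on an open set $O$ has two atoms with different normals at some $(t,0)\in O$, then it has at least $2^p$ atoms at some point of $O\cap(R^q\times E)$.

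Proof: For $p=1$, take $h=|v|$ and $E=\{0\}$. Let $p\ge2$, and let $h',E'$ be given for $p-1$. Fix a countable base of $S^{p-1}$ consisting of open caps of angular radius less than $45^\circ$.

*Step 1. Insertions for one cap.* Let $Q$ be one of these caps, and let $A$ be nowhere dense in an open interval $J$. Choose orthonormal coordinates $v=(v_1,v')$ with first axis through the center of $Q$. Then $|\theta'|<\theta_1$ on $Q$. Let $\chi\ge0$ be smooth on the sphere and positive exactly on $Q$.

Apply Lemma 5, using as labels the rational pairs $(\bar t,r)\in R^q\times(0,\infty)$. If $I_i$ has label $(\bar t_i,r_i)$ and midpoint $\tau_i$, put

$$O_i=\{|t-\bar t_i|<2r_i\}\times I_i,\qquad h_i(t,\tau,\cdot)=h'(t,\tau-\tau_i,\cdot),$$

$$R_i(u)v=v'-v_1x_i(t),$$

where $x_i(t)$ consists of the first $p-1$ coordinates of $(t-\bar t_i)/r_i$. Choose a smooth $c_i\ge0$ that is positive exactly on $O_i\times Q$. Call this collection of data $\mathcal D(Q,A,J)$, and set

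$$A^*=\bigcup_i\big((\tau_i+E')\cap I_i\big).$$

By Lemma 5, $A^*$ is a nowhere dense subset of $J$.

*Step 2. Their effect.* Suppose $h$ is obtained from Lemma 4 using data that include $\mathcal D(Q,A,J)$. We claim:

(∗) If a field on $O$ has an atom with normal in $Q$ at a point of $O\cap(R^q\times A)$, then it has at least $2^{p-1}$ atoms with normals in $Q$ at a point of $O\cap(R^q\times A^*)$.

Shrink $O$ about the given point so that an atom with normal in $Q$ is present throughout. Some $O_i$ lies in $O$. For $u\in O_i$, let $\nu_u'$ be the image under $P_i(u,\cdot)$ of the measure $\chi(\theta(u,y))\,d\nu_u(y)$.

This measure is nonzero, and by (3) it is carried by $\operatorname{ext}G_u^i$. It is continuous in $u$, because $P_i$ is continuous with values in the locally bounded family $G_u^i$, and $\chi$ vanishes outside $Q$. Thus $\nu'$ is a field for $h_i$ on $O_i$.

Let $\theta^i$ be the normal map of $G^i$. For $x\in R^{p-1}$ with $|x|\le1$, put

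$$u(x)=(\bar t_i+r_i(x,0),\ \tau_i),\qquad V(x)=\int\theta^i(u(x),y')\,d\nu'_{u(x)}(y').$$

If $|x|=1$ and $\theta\in Q$, then

$$x\cdot R_i(u(x))\theta=x\cdot\theta'-\theta_1<0.$$

In particular $R_i\theta\ne0$. By (3), an atom with normal $\theta$ is then sent to an atom with normal $R_i\theta/|R_i\theta|$. Hence $x\cdot V(x)<0$ on the unit sphere, and Brouwer's theorem gives a zero of $V$ in the unit ball.

At that zero, the nonzero measure $\nu'$ has two atoms with different normals. By the induction hypothesis, $\nu'$ has at least $2^{p-1}$ atoms at some point of $O_i$ with $\tau\in\tau_i+E'$. They come from distinct atoms of $\nu$ with normals in $Q$. This proves (∗).

*Step 3. Two caps in succession.* Apply Lemma 5 to $\{0\}\subset R$, using as labels the ordered pairs of disjoint caps. Call the resulting intervals $J_l$ and their labels $(Q_l,Q_l')$. Let $A_l$ consist of the midpoint of $J_l$. For every $l$, take both collections

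$$\mathcal D(Q_l,A_l,J_l),\qquad\mathcal D(Q_l',A_l^*,J_l).$$

All the sets $\{c_i>0\}$ are disjoint. For different $l$, or within one collection, they are separated by $\tau$. For the two collections with the same $l$, they are separated by the caps. Let $h$ be given by Lemma 4, and put $E=\bigcup_l(A_l^*)^*$, which is nowhere dense.

Suppose a field has atoms with different normals at $(t,0)\in O$. Enclose the normals in disjoint caps $Q,Q'$, and shrink $O$ so that both caps contain normals of atoms throughout $O$. Choose $J_l$ with label $(Q,Q')$ and with $\{t\}\times J_l\subset O$.

By (∗), there is a point $u^1\in O\cap(R^q\times A_l^*)$ at which at least $2^{p-1}$ atoms have normals in $Q$. This persists on a neighborhood $O^1\subset O$ of $u^1$. Apply (∗) again, to $Q'$, $A_l^*$ and $O^1$. We obtain a point of $O^1\cap(R^q\times E)$ with at least $2^{p-1}$ atoms for each of the two caps. Q.E.D.

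**Theorem 2.** Let $m,s\ge1$, $m+s\ge4$, and $p=\lfloor(m+s)/2\rfloor-1$. There is a stable model satisfying (A1), (A2) and (B), with $X\subset R^{m+s}$ and $f,g$ the coordinate projections, in which every rule on $X$ uses at least $2^p$ peers at some DMU.

Proof: Put $q=N-2-p$, so that $q\ge p-1$ and $U\times R^p=R^{N-1}$. Take $h$ from Lemma 6.

*Step 1. A convex body.* Write $\pi=[\pi_0;\pi']$ for orthonormal coordinates in $R^N$ with first axis along $(1,\dots,1)$. Choose $\epsilon>0$ so small that, on the cone $\Gamma=\{|\pi'|<\epsilon\pi_0\}$, the original coordinates are positive and within a factor two of one another.

Let $\zeta\ge0$ be smooth on $R^{N-1}$ and positive exactly where $|\omega|<\epsilon$. Define

$$H(\pi)=|\pi|+\eta\,\pi_0\,(\zeta h)(\pi'/\pi_0)\quad\text{on }\Gamma,$$

and $H(\pi)=|\pi|$ elsewhere. By (2) and Lemma 3, applied with no variable $u$, a small $\eta>0$ makes $H-|\pi|/2$ convex and gives $|\pi|\le H\le2|\pi|$. Thus $H$ is the support function of a convex body $C$ in the ball of radius two, with a unique normal at each boundary point.

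For nonzero $\pi\notin\Gamma$, the function $H$ is differentiable, so the exposed face $C(\pi)$ is a point. For $\pi=[1;\omega]\in\Gamma$, formula (2) shows that the last $N-1$ rotated coordinates of $C(\pi)$ range over

$$\omega/|\pi|+\eta h(\omega)\nabla\zeta(\omega)+\eta\zeta(\omega)\,\partial h(\omega).$$

The remaining coordinate is fixed by $\pi\cdot y=H(\pi)$. Property (c) therefore gives affine bijections

$$C([1;(u,v)])\longleftrightarrow G_u(v),\qquad |(u,v)|<\epsilon.\tag{4}$$

They form a homeomorphism of graphs, since $\partial h$ is locally bounded with closed graph. By (S1) and (S2), the faces $C(\pi)$, $|\pi|=1$, form a stable family.

Normals are continuous on $\partial C$. Hence, if $y_n\to y$ in $\partial C$, every representation of $y$ is a limit of representations of $y_n$. Taking the $y_n$ extreme shows that $\operatorname{ext}C$ is closed.

*Step 2. The DMUs.* In the original coordinates, put

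$$\bar f(y)=(1,\,3-y_1,\dots,3-y_{m-1}),\qquad \bar g(y)=(6m+y_m,\dots,6m+y_N),$$

$$X=\{(\bar f(y),\bar g(y)):y\in\operatorname{ext}C\}\ \cup\ \{(\bar f(y),\tfrac12\bar g(y)):y\in\partial C\}.$$

This is a compact set of positive vectors. Their first coordinate is one, so (B) holds.

For multipliers $(w,\mu)$, put $\pi=(w_2,\dots,w_m,\mu)$. Then

$$\mu\cdot\bar g(y)-w\cdot\bar f(y)=\pi\cdot y-w_1+\Delta(\pi),\qquad\Delta(\pi)=6m\sum_r\mu_r-3\sum_{i\ge2}w_i.\tag{5}$$

By the choice of $\epsilon$, we have $\Delta(\pi)>0$ on $\Gamma$.

*Step 3. Stability.* Let $a=(\alpha,\beta)$ be an activity. A hyperplane supporting $T$ at $(\alpha,z(a)\beta)$ gives nonzero $(w,\mu)\ge0$ with

$$w\cdot f(x)\ge\mu\cdot g(x)\quad(x\in X),\qquad w\cdot\alpha=z(a)\,\mu\cdot\beta.$$

Both $w$ and $\mu$ are nonzero, by the equality.

Let $\lambda$ be optimal. It is nonzero, and by complementary slackness its peers satisfy $w\cdot f=\mu\cdot g$. This excludes the DMUs with halved outputs. By (5), the peers correspond to extreme points of $C(\pi)$, and $w_1=H(\pi)+\Delta(\pi)$. Thus $\lambda=c\nu$, where $c>0$ and $\nu$ represents a point $y\in C(\pi)$, and

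$$(f(\lambda),g(\lambda))=c\,(\bar f(y),\bar g(y)).$$

The pair $(c,y)$ is the same for all optimal $\lambda$. If $\pi\notin\Gamma$, then $C(\pi)$ is a point, and $c$ is fixed by any output constraint with $\mu_r>0$. If $\pi\in\Gamma$, all multipliers are positive, so all slacks vanish.

Conversely, any $(c,y)\in[0,\infty)\times C$ satisfying

$$c\bar f(y)\le\alpha,\qquad c\bar g(y)\ge z(a)\beta$$

gives an optimal solution $c\nu$ for each representation $\nu$ of $y$. These closed conditions therefore have a unique solution $(c(a),y(a))$. Since $c(a)\le\alpha_1$ and $z$ is continuous, this solution is continuous in $a$. We have shown that

$$\Lambda(a)=\{c(a)\nu:\nu\text{ represents }y(a)\},\qquad y(a)\in\partial C.$$

By Step 1, the model is stable.

*Step 4. The number of peers.* For $|u|<\epsilon$, let $y_u\in C([1;(u,0)])$ correspond under (4) to $0\in G_u$. The DMU

$$a_u=(\bar f(y_u),\tfrac12\bar g(y_u))\in X$$

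depends continuously on $u$. The positive multipliers given by $\pi=[1;(u,0)]$ and $w_1=H(\pi)+\Delta(\pi)$ show that $z(a_u)=2$. Hence $(c(a_u),y(a_u))=(1,y_u)$.

Through (4), any rule on $X$ now gives a field of representations of $0\in G_u$ on $\{|u|<\epsilon\}$. At $u=0$ its atoms cannot all have the same normal, since $0$ is interior to $G_0$. By Lemma 6, the rule uses at least $2^p$ peers at some $a_u$. Q.E.D.

Rules for this model do exist, by Theorem 1. The DMUs $a_u$ have positive optimal multipliers and zero slacks in all optimal solutions. The lower bound thus arises where strict complementarity holds, and a second phase that maximizes slacks does not affect it.

## 6. Case of Finitely Many DMUs

For comparison we record the known finite result; see [4].

**Theorem 3.** Assuming (A1), (A2) and (B), a model with finitely many DMUs is stable and has a rule on all activities with at most $m+s-1$ peers.

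Proof: The set $\Lambda(a)$ is defined by a consistent linear system with a fixed matrix and a right-hand side continuous in $a$. Stability follows from Hoffman's error bound [16]. Triangulate the boundary of the polytope $\operatorname{conv}Y$ without new vertices. Barycentric coordinates give a continuous selection from $M(b)$ with at most $N$ atoms. Q.E.D.

One purpose of [1] was to embed finite DMU sets in an infinite model. The rules of Theorem 3 need not pass to the limit under such embeddings.

**Corollary 1.** In the model of Theorem 2, let $(\lambda_n^a,z_n^a)$ be feasible for (D), with suitable slacks, for all $a\in X$ and all $n$. Suppose that $z_n^a\to z(a)$ for each $a$, and that every $\lambda_n^a$ has fewer than $2^p$ peers. Then the maps $a\mapsto\lambda_n^a$ are not equicontinuous.

Proof: The first input constraint bounds each total mass by one. The measures on $X$ with mass at most one and fewer than $2^p$ atoms form a compact metrizable space. If the maps were equicontinuous, the Arzelà–Ascoli theorem would give a continuous subsequential limit with values in this space. The limit would be feasible with value $z(a)$, contradicting Theorem 2. Q.E.D.

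In particular, let $m+s\ge10$, and let finite sets $X_n\subset X$ converge to $X$ in the Hausdorff metric. Their optimal values converge to $z(a)$, as one sees by moving the peers of an optimal solution into $X_n$ and rescaling. Each $X_n$ has a rule with at most $m+s-1$ peers, but no sequence of such rules is equicontinuous on $X$.
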